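# Tight approximation ratios for robust single-item lot-sizing with monotone costs and non-crossing lead times

Claude

*Autonomous unpublished manuscript*

**Keywords:** Robust lot-sizing; Uncertain lead time; Minmax; Approximation algorithms; Inapproximability

## Abstract

We study minmax single-item lot-sizing in which all orders are fixed before the lead-time scenario is known, ordering costs do not depend on the scenario, and orders do not cross. For monotone costs, which include setups and capacities, and for any number of scenarios, we give a $(2+\varepsilon)$-approximation without shortages and a $(3+\varepsilon)$-approximation with backlogging. Unless P = NP, neither constant can be lowered, even without capacities. The matching instances use overflow holding costs and, with backlogging, fixed stock-out charges. For the linear costs of Hnaien and Afsar (2017), we prove lower bounds of $e/(e-1)$ without capacities and $1.77$ with capacities, and the exact ratios remain open. Finally, unless P = NP, no constant ratio is possible if orders may cross, even when each lead time is known to within one period, or if sales may be lost at time-varying costs.

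## 1. Introduction

Single-item lot-sizing balances the cost of placing orders against the cost of carrying stock. With known data, the problem is well understood. The uncapacitated case is polynomial (Wagner and Whitin, 1958). The capacitated case is NP-hard (Florian et al., 1980), but it has fully polynomial approximation schemes, even for general monotone costs (van Hoesel and Wagelmans, 2001; Chubanov et al., 2006).

Much less is known when lead times are uncertain. Hnaien and Afsar (2017) introduce the robust lot-sizing problem (RLS), in which one plan is evaluated against the worst of $K$ lead-time scenarios. They give mixed integer models for the uncapacitated (RULS) and capacitated (RCLS) versions, and show that the Wagner–Whitin property and the facility location formulation fail. They also state that two scenarios make the problem NP-hard. In their reduction each order period belongs to a single triple, a case that amounts to bipartite matching, so we do not rely on it. Thorsen and Yao (2017) and Thevenin et al. (2022) develop solution methods for budgeted lead-time uncertainty.

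A standard assumption, going back to Kaplan (1970), is that orders do not cross: a later order is never received before an earlier one. Under this assumption, Huang and Küçükyavuz (2008) minimize the expected cost on a scenario tree in polynomial time. Guillaume et al. (2026) treat the minmax criterion with backlogging and budgeted non-crossing lead times. They obtain a polynomial algorithm when there are no setup costs, and a mixed integer model otherwise.

With setup costs, we know of no earlier approximation ratio independent of $K$, and general minmax methods do not provide one. Averaging or aggregating scenarios gives ratios proportional to $K$ (Aissi et al., 2009; Chassein and Goerigk, 2018). Lot-sizing is usually solved as a shortest path problem, but minmax shortest path has no constant ratio under standard complexity assumptions (Kasperski and Zieliński, 2009). Li et al. (2024) obtain a polylogarithmic ratio for it in quasi-polynomial time.

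We ask how well RLS can be solved when $K$ is part of the input. Our first result is structural. Without crossing, any collection of plans can be recombined into one plan whose cost, in every scenario simultaneously, is at most twice the average cost of the collection, or three times with backlogging. Second, we turn this into an algorithm, which also handles uncertain demands and the budgeted sets of Guillaume et al. (2026). Third, we prove that the constants 2 and 3 are optimal for monotone costs. Finally, we show that crossing and lost sales each rule out every constant. Table 1 summarizes the results.

**Table 1.** Approximation ratios. Orders do not cross in the first four rows.

| Problem | Achieved | NP-hard below |
|---|---|---|
| Monotone costs, no shortages | $2+\varepsilon$ | $2$ |
| Monotone costs, backlogging | $3+\varepsilon$ | $3$ |
| RULS | $2+\varepsilon$ | $1.581\ldots$ |
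| RCLS | $2+\varepsilon$ | $1.770\ldots$ |
| RULS with crossing, or with lost sales | – | every constant |

Our use of quantiles is related to the filtering of Lin and Vitter (1992). The closest lot-sizing techniques are those of Levi et al. (2008) and Li (2017), who round linear programs for deterministic multi-item problems while controlling the holding cost of each demand. We recombine whole plans instead, which accommodates arbitrary monotone ordering costs and backlogging. The collection of plans is found by the standard multiplicative weights method (Arora et al., 2012), used for robust optimization by Chen et al. (2017). The lower bounds start from a hypergraph coloring theorem of Guruswami and Lee (2018).

## 2. Mathematical formulation of RLS with monotone costs

### 2.1. The aggregate formulation

**Parameters:**

- $T$: number of periods
- $\Omega$: set of scenarios, with $K=|\Omega|$
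- $L_t^\omega$: nonnegative integer lead time of the order of period $t$ in scenario $\omega$
- $D_t^\omega$: integer cumulative demand up to period $t$, with $\bar D=\max_\omega D_T^\omega$
- $f_t$: ordering cost function of period $t$
- $g_t^\omega$: inventory cost function of period $t$ in scenario $\omega$

**Variables:**

The quantity $Z_t\ge0$ is ordered in period $t$, whatever the scenario. The net stock at the end of period $t$ is $I_t^\omega$. The problem is to minimize $\max_\omega C_\omega$, where

$$C_\omega=\sum_{t=1}^T f_t(Z_t)+\sum_{t=1}^T g_t^\omega(I_t^\omega),\qquad I_t^\omega=\sum_{i:\ i+L_i^\omega\le t}Z_i-D_t^\omega. \tag{1}$$

The costs are *monotone*: they take values in $[0,\infty]$ and vanish at zero, each $f_t$ is nondecreasing, and each $g_t^\omega$ is nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$. At integer arguments their values are integer or infinite, and computable in polynomial time. We assume that the optimum OPT is finite.

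There are *no shortages* if every $g_t^\omega$ is infinite on negative arguments. We put $\rho=2$ in this case, and $\rho=3$ in the general case of *backlogging*.

Quantities may be required to be integer. They may also be real, in which case we assume that each cost function $\chi$ satisfies

$$\chi(j+\theta)\ge(1-\theta)\chi(j)+\theta\chi(j+1)\qquad(j\text{ integer},\ 0<\theta<1). \tag{2}$$

This holds for fixed charges, integer capacities and piecewise linear costs with integer breakpoints.

RULS is the case with known demands, no shortages, holding costs $h_tI$, and $f_t(Z)=s_t+c_tZ$ for $Z>0$. In RCLS, $f_t$ is also infinite above a capacity.

### 2.2. The cumulative formulation and a lower bound

We describe a plan by its cumulative quantities $S_p=Z_1+\dots+Z_p$, with $S_0=0$. *Orders do not cross* if $t+L_t^\omega$ is nondecreasing in $t$ for every $\omega$. If $p(t,\omega)$ orders have been received by period $t$, we then have

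$$I_t^\omega=S_{p(t,\omega)}-D_t^\omega. \tag{3}$$

Section 3 uses only (3). It therefore also applies when the orders can be renumbered so that every scenario delivers them in the same sequence.

Let LB be the minimum of $\max_\omega \mathbb E\,C_\omega(S)$ over all probability distributions on integer plans with $S_T\le\bar D$.

**Lemma 1.** $\mathrm{LB}\le\mathrm{OPT}$.

**Proof.** Replacing each $S_p$ by $\min(S_p,\bar D)$ increases no cost. This settles the integer case. For a real plan, take next $\lfloor S_p+U\rfloor$, with one variable $U$ uniform on $[0,1)$. Each order quantity and each net stock is rounded to an adjacent integer and keeps its expectation. By (2), no expected cost increases. ∎

## 3. Approximation of RLS without crossing

### 3.1. Recombination of plans

**Lemma 2.** *From $N\ge2$ plans, one can construct $N-1$ plans of no greater total ordering cost whose values at each index $p$ are the original $N$ values with one largest value removed. The same holds with "smallest" in place of "largest".*

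**Proof.** Let the plans be $S^1,\dots,S^N$. At each index, remove one largest value. We join the remaining values at $p-1$ bijectively to those at $p$.

Suppose that the removed values belong to plan $i$ at $p-1$ and to plan $j$ at $p$. Every other plan keeps its own step. If $i=j$, this is already a bijection. Otherwise, join $S^j_{p-1}$ to $S^i_p$. Since

$$S^j_{p-1}\le S^i_{p-1}\le S^i_p\le S^j_p,$$

the new order quantity lies between $0$ and that of plan $j$. It replaces the steps of both $i$ and $j$, so the total cost in period $p$ does not increase. Following the bijections from $p=0$ to $T$ gives $N-1$ plans.

If smallest values are removed, make the same connection. Now

$$S^i_{p-1}\le S^j_{p-1}\le S^j_p\le S^i_p,$$

so the new quantity lies between $0$ and that of plan $i$. ∎

**Theorem 1.** *Given integer plans $S^1,\dots,S^N$, one can construct in polynomial time an integer plan $S$ such that, in every scenario without crossing,*

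$$C_\omega(S)\le\frac{\rho}{N}\sum_{j=1}^N C_\omega(S^j). \tag{4}$$

*The construction depends only on the plans, the ordering costs and $\rho$.*

**Proof.** By repeating the plans, assume that $\rho$ divides $N$. Use Lemma 2 to remove the $N/\rho$ largest values at each index. If $\rho=3$, remove the $N/3$ smallest values as well. In both cases $N/\rho$ plans remain. Let $S$ be the one with the least ordering cost. This cost is at most $\rho$ times the original average.

Consider an inventory term $g(S_p-D)$ of a scenario. If $S_p\ge D$, then at least $N/\rho$ original plans have $S_p^j\ge S_p$. Monotonicity gives

$$g(S_p-D)\le\frac\rho N\sum_{j=1}^N g(S_p^j-D). \tag{5}$$

If $S_p<D$ and $\rho=3$, the $N/3$ smallest values give (5). If $S_p<D$ and $\rho=2$, the right side of (5) is infinite, because $S_p$ is one of the original values. Adding the ordering cost to the inequalities (5) proves (4). ∎

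### 3.2. The weighted problem

To find a good collection of plans, we need to minimize weighted sums of scenario costs. We use a dynamic program indexed by cost, in the manner of van Hoesel and Wagelmans (2001). A weighted sum of inventory costs need not be monotone on either side of any point, so we give the details.

**Lemma 3.** *Let $F_p$ and $G_p$, for $1\le p\le T$, map $\{0,\dots,\bar D\}$ to $\{0,\dots,H\}\cup\{\infty\}$. Suppose that each $F_p$ is nondecreasing with $F_p(0)=0$, and that $\{0,\dots,\bar D\}$ is partitioned into given intervals, called cells, on which every $G_p$ is constant. An integer plan with $S_T\le \bar D$ minimizing*

$$\sum_{p=1}^T\big(F_p(S_p-S_{p-1})+G_p(S_p)\big)$$

*can be found with a number of operations and function evaluations polynomial in $T$, $H$, $\log(\bar D+2)$ and the number of cells.*

**Proof.** A state $(p,J,v)$ consists of an index, a cell and an integer $0\le v\le2TH$. It stores at most one value in $J$. Initially, the state with $p=v=0$ and the cell of $0$ stores $0$.

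Suppose that $(p-1,J,v)$ stores $y$. For each $b\in\{0,\dots,H\}$, find by bisection the largest $z_b$ with $F_p(z_b)\le b$. For each cell $J'$ that meets $[y,y+z_b]$ and has finite $G_p(J')$, offer the largest point of the intersection to the state $(p,J',v+b+G_p(J'))$. Each state keeps its largest offer. Every stored value is thus the end of a partial plan whose cost is at most the cost index of the state.

Conversely, let $S$ have finite cost. We claim that the state given by $p$, the cell of $S_p$ and the cost of the first $p$ stages stores a value at least $S_p$. Let $y\ge S_{p-1}$ be the value stored at the preceding stage, and take $b=F_p(S_p-S_{p-1})$. The point $\max(y,S_p)$ lies in $[y,y+z_b]$. It also lies in the cell of $S_p$: if $y>S_p$, then $S_p$ is between $S_{p-1}$ and $y$, which share a cell. The claim follows by induction, and backtracking from the cheapest nonempty final state gives an optimal plan. ∎

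### 3.3. The approximation algorithm

**Theorem 2.** *For RLS with monotone costs and without crossing, and for $0<\varepsilon\le1$, an integer plan of worst-case cost at most $(\rho+\varepsilon)\mathrm{LB}\le(\rho+\varepsilon)\mathrm{OPT}$ can be computed deterministically in time polynomial in the input size and $1/\varepsilon$.*

**Proof.** Put $\delta=1/\lceil100/\varepsilon\rceil$. Suppose first that we know a positive integer $B\ge\mathrm{LB}$.

1. *Rounding.* The functions $C_\omega$ contain $m\le T(K+1)$ distinct terms. Call an integer plan with $S_T\le\bar D$ admissible if no term exceeds $mB/\delta$. Under a distribution attaining LB, each term has expectation at most $B$. By Markov's inequality, the plan is admissible with probability at least $1-\delta$. Conditioning gives a distribution on admissible plans with $\mathbb E\,C_\omega\le\mathrm{LB}/(1-\delta)$ for all $\omega$.

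   Let $u=\delta B/(2T)$. Replace each term value $x$ by $\lfloor x/u\rfloor$ if $x\le mB/\delta$, and by $\infty$ otherwise. On admissible plans, the resulting scenario costs $\tilde C_\omega$ are integers not exceeding $W=4T^2m/\delta^2$, and

   $$u\tilde C_\omega\le C_\omega\le u\tilde C_\omega+\delta B. \tag{6}$$

2. *Weighted scenarios.* By (3), each rounded inventory term is a function of one variable $S_p$. It changes value $O(W)$ times, at points that can be found by bisection. Together, these points define polynomially many cells.

   Let $\pi$ be a positive probability vector on $\Omega$. Up to a constant, $\sum_\omega\pi_\omega\tilde C_\omega$ has the form in Lemma 3, with $G_p$ collecting the terms in $S_p$. Round each $G_p$ down to a multiple of $1/T$, multiply all costs by $T$, and apply the lemma. The error is at most $1$. Comparing with the distribution of step 1, we obtain an admissible plan with

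   $$\sum_\omega\pi_\omega\tilde C_\omega(S)\le v+1,\qquad v=\frac{\mathrm{LB}}{(1-\delta)u}. \tag{7}$$

3. *Multiplicative weights.* Let $\eta=\delta/W$ and $N=(1+\lceil\log_2K\rceil)/\eta$. Give each scenario weight $1$. In round $j=1,\dots,N$, compute a plan $S^j$ satisfying (7) for the normalized weights. Then multiply the weight of $\omega$ by $(1+\eta)^{\tilde C_\omega(S^j)}$. All weights have polynomial encoding length.

   For $0\le c\le W$ we have $(1+\eta)^c\le1+(1+\delta)\eta c$. The final total weight is therefore at most $K\exp(N(1+\delta)\eta(v+1))$, which bounds the weight of each scenario. Using $\ln(1+\eta)\ge\eta/(1+\delta)$, we get

   $$\frac1N\sum_j\tilde C_\omega(S^j)\le(1+\delta)^2(v+2)\qquad\forall\,\omega.$$

   By (6), the average of $C_\omega(S^j)$ is at most

   $$(1+\delta)^2\Big(\frac{\mathrm{LB}}{1-\delta}+\delta B\Big)+\delta B\le\mathrm{LB}+7\delta B.$$

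   Theorem 1 now gives a plan of worst-case cost at most $\rho(\mathrm{LB}+7\delta B)$.

Run this procedure for $B=1,2,4,\dots$ and return the best plan found, discarding runs with no admissible plan. Polynomially many values suffice, since finite costs have polynomially many bits.

Consider the first $B\ge\mathrm{LB}$. If $\mathrm{LB}\ge1/4$, then $B\le4\,\mathrm{LB}$ and the cost is at most $(\rho+84\delta)\mathrm{LB}$. Otherwise $B=1$, and the cost is an integer below $3(1/4+7\delta)<1$, hence zero. ∎

The scenarios need not be listed explicitly. The next result covers both budgeted sets of Guillaume et al. (2026), and uses their idea of representing scenarios as paths.

**Corollary 1.** *Let demands and costs be known, and let $\hat L_t\in\{0,\dots,T\}$ be nominal lead times. Let $\Omega$ consist of all non-crossing lead-time vectors in given subintervals of $\{0,\dots,T\}$ with $|\{t:L_t\ne\hat L_t\}|\le\Gamma$, or of all those with $\sum_t|L_t-\hat L_t|\le\Gamma$. Theorem 2 holds with a running time polynomial in this compact description and $1/\varepsilon$.*

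**Proof.** An inventory term is determined by a pair $(t,p)$, so $m=O(T^2)$. Also $\log K=O(T\log(T+1))$. It remains to compute the probabilities $\pi(\{\omega:p(t,\omega)=p\})$, which determine the $G_p$, and the worst-case cost of a plan.

Scenarios are the paths of a polynomial-size acyclic graph whose nodes record an order, its delivery date and the budget used so far. The arc between orders $p$ and $p+1$ determines the periods $t$ with $p(t,\omega)=p$. Hence inventory costs are additive over arcs, and the weights of step 3 are products over arcs, up to a common factor. Forward and backward summation gives the required probabilities, and a longest path gives the worst-case cost. ∎

## 4. The complexity of RLS without crossing

In Sections 4 and 5, only the lead times are uncertain. All the results hold for integer and for real quantities, with polynomially bounded data.

### 4.1. A general reduction

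We use the following theorem of Guruswami and Lee (2018). For fixed integers $Q,k\ge2$ and fixed $\beta>0$, it is NP-hard to distinguish between two cases for a $Qk$-uniform hypergraph:

- **Yes:** the vertices can be colored with $k$ colors so that every edge has at least $Q-1$ vertices of each color.
- **No:** every set containing at least a fraction $\beta$ of the vertices contains an edge.

A *block* is a fixed finite horizon with integer demands and rational costs. It has a nominal lead-time vector and a finite set $A$ of lead-time vectors called *tests*. Under each vector, all orders are received within the block. Each test $a$ has a rational *weight* $w_a>0$ and a rational *rate* $\varphi_a>0$.

A block also has $k$ integer *reference plans*, which start and finish with zero stock under every vector. We require that:

- their nominal inventory costs are zero;
- their average inventory cost under test $a$ is at most $\varphi_aw_a$;
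- their average ordering cost is at most a number $\sigma$.

We place copies of a block one after another. A scenario chooses one vector for each copy, and the all-nominal scenario is always present. For a given plan, a copy *passes* test $a$ if its inventory cost is less than $w_a$ in some scenario that applies $a$ to it.

The block has *strength* $\mu$ if the following holds for every plan of finite cost and every $\lambda\ge0$:

> A copy that passes all tests with $\lambda\varphi_a<1$ has ordering cost at least $\mu-\lambda$.

**Lemma 4.** *Given a block of strength $\mu$, it is NP-hard to approximate RLS within any constant below $\mu/(1+\sigma)$ on instances made of copies of that block, with the inventory costs multiplied by a common factor.*

**Proof.** Choose a positive integer $R$ such that every $r_a=R/(\varphi_aw_a)$ is an integer. Given a hypergraph with $M$ vertices, create one copy for each vertex and multiply the inventory costs by $\Lambda=M/(RQk)$. Passing a test still refers to the unscaled costs.

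For each test $a$, and each vertex set $U$ that is a singleton or a union of $r_a$ disjoint edges, add a scenario that applies $a$ on $U$ and is nominal elsewhere. As the $r_a$ are constants, there are polynomially many scenarios. Multiplying all costs by a constant makes them integer.

1. In the Yes case, give each copy the reference plan of its color. Some cyclic shift of the colors has total ordering cost at most $\sigma M$. Each color occurs at most $Q+k$ times in an edge. The inventory cost of a scenario using test $a$ is therefore at most

   $$\Lambda\,r_a(Q+k)\,k\varphi_aw_a=(1+k/Q)M.$$

   Thus $\mathrm{OPT}\le(1+\sigma+k/Q)M$.

2. In the No case, take a plan of finite cost, and write its worst inventory cost as $\lambda M$. We may assume $\beta M\ge r_aQk$ for all $a$, since hypergraphs of bounded size can be decided directly. Suppose that $2\beta M$ copies fail a test $a$ with $\lambda\varphi_a<1$. We can then greedily select $r_a$ disjoint edges among them. The corresponding scenario has inventory cost at least

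   $$\Lambda\,r_aQk\,w_a=M/\varphi_a>\lambda M,$$

   a contradiction. Hence at least $(1-2\beta|A|)M$ copies have ordering cost at least $\mu-\lambda$, and the plan costs at least $(1-2\beta|A|)\mu M$.

Taking $Q$ large and $\beta$ small completes the proof. ∎

### 4.2. Optimality of the ratios 2 and 3

An *overflow* holding cost has the form $h_t(I-W_t)^+$, where $W_t\ge0$ is a free storage space.

**Theorem 3.** *Consider RLS without crossing, without capacities, with equal setup costs, zero unit production costs and overflow holding costs. Without shortages, it is NP-hard to approximate within any constant below $2$. With backlogging at a fixed, period-dependent charge for each period in stock-out, it is NP-hard to approximate within any constant below $3$.*

**Proof.** Put $\nu=\rho-1\in\{1,2\}$. For a large integer $k$, let

$$n=k^2,\qquad \kappa=(1-1/k)^{-2},\qquad R_q=\sum_{j=1}^q k^{n-j}\quad(0\le q\le n).$$

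*The block.* There are $3n$ periods, each with setup cost $1/(\nu k)$. For $1\le q\le n$:

- period $n+q$ has holding cost $(I-R_{q-1})^+$;
- period $2n+q$ has demand $k^{n-q}$ and, if $\nu=2$, a stock-out charge $k^q$.

All other demands, holding costs and stock-out charges are zero. For $\nu=1$, shortages are forbidden. Nominally, order $p$ is received in period $2n+\min(p,n)$. We write $x_p$ for the net stock entering the copy plus its first $p$ orders.

*Reference plans.* For $c=1,\dots,k$, let $m_c(p)$ be the least integer at least $p$ that is congruent to $c$ modulo $k$. Plan $c$ has $x_p=R_{\min(n,m_c(p))}$ for $p\ge1$. Its nominal inventory cost is zero and it places at most $k+1$ orders. Thus we can take $\sigma=(k+1)/(\nu k)$.

*Tests.* Let $1\le p\le n-k-1$ and $1\le i\le k$. As $c$ varies, $m_c(p)$ takes each of the values $p,\dots,p+k-1$ once. Both tests below have rate $\kappa i/k$, and neither creates a crossing.

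In the *early test* $(p,i)$, put $q=p+k-i$. Orders $1,\dots,p$ are received in period $n+q$, and the weight is $k^{n-q}$. Only the $i$ reference plans with $m_c(p)\ge q$ have a positive inventory cost. Each of them pays at most

$$\sum_{j=q}^n(R_n-R_{j-1})\le\kappa k^{n-q}.$$

A copy that passes this test has $x_p<R_q$.

The *late test* $(p,i)$ is used only if $\nu=2$. Put $q=p+i$. Orders $p+1,\dots,q$ are received in period $2n+q+1$, and the weight is $k^q$. Only the $i$ reference plans with $m_c(p)<q$ have a stock-out. Each of them pays at most $\sum_{j\le q}k^j\le\kappa k^q$. A copy that passes this test has $x_p\ge R_q$.

*Strength.* Given $\lambda$, let $i$ be the largest integer in $\{0,\dots,k\}$ with $\kappa\lambda i<k$. If $i=0$, then $\lambda\ge k/\kappa$, which for large $k$ exceeds the strength claimed below. Otherwise, a copy that passes the required tests satisfies

$$R_{p+(\nu-1)i}\le x_p<R_{p+k-i}\qquad(1\le p\le n-k-1). \tag{8}$$

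For $\nu=1$, the left inequality is nominal feasibility.

Put $\ell=k-\nu i$. By (8), we have $\ell\ge1$, and $x_{p+\ell}>x_p$ whenever $p\ge1$ and $p+\ell\le n-k-1$. The copy therefore places at least $\lfloor(n-k-2)/\ell\rfloor\ge(n-2k-2)/\ell$ orders. Since $i<k$, maximality also gives $\kappa\lambda(i+1)\ge k$.

Let $y=\ell/k$ and $z=\nu(i+1)/k$, so that $y+z=1+\nu/k$. The ordering cost plus $\lambda$ is at least

$$\big(1-O(1/k)\big)\Big(\frac1{\nu y}+\frac\nu z\Big)\ \ge\ \big(1-O(1/k)\big)\frac{(1+\nu)^2}{\nu},$$

by the Cauchy–Schwarz inequality. We take the right side as $\mu$. As $k\to\infty$, the ratio $\mu/(1+\sigma)$ tends to $1+\nu=\rho$, and Lemma 4 applies. ∎

These instances satisfy (2). Theorems 2 and 3 thus determine both approximation thresholds for monotone costs, and show that capacities do not change them.

### 4.3. The complexity of RULS and RCLS

**Theorem 4.** *RULS is NP-hard to approximate within any constant below $e/(e-1)$, even with lead times and demands in $\{0,1\}$, a constant holding cost and zero unit production costs.*

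**Proof.** Lead times in $\{0,1\}$ cannot cross. Let $j_0=\lceil k/e\rceil$. For each $j=j_0,\dots,k$, the block has a pair of periods, both with unit holding cost. The first has no demand, setup cost $0$ and nominal lead time $1$. The second has demand $1$, lead time $0$ and setup cost

$$s_j=\frac kj-\frac k{j+1}\quad(j<k),\qquad s_k=1.$$

Test $j$ sets the first lead time of pair $j$ to zero. Its weight is $1$ and its rate is $j/k$. Reference plan $c$ orders the unit of pair $j$ in the first period if $c\le j$, and in the second otherwise. The rates are therefore valid, and

$$\sigma=\sum_{j=j_0}^{k-1}\Big(1-\frac jk\Big)s_j=\frac k{j_0}-1-\sum_{j=j_0}^{k-1}\frac1{j+1}\longrightarrow e-2.$$

If a copy does not place the second order of pair $j$, it holds at least one unit at the end of the first period under test $j$, and fails that test.

The indices with $\lambda j<k$ form an initial segment $j_0,\dots,j_1$. If it is empty, then $\lambda\ge k/j_0$. If $j_1=k$, its setup costs sum to $k/j_0$. Otherwise they sum to $k/j_0-k/(j_1+1)\ge k/j_0-\lambda$. The block has strength $k/j_0\to e$, and Lemma 4 applies. ∎

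**Theorem 5.** *RCLS without crossing is NP-hard to approximate within any constant below*

$$\frac{2\sqrt e-1}{2\sqrt e-2}=1.7707\ldots$$

**Proof.** Define

$$\psi(z)=\frac1{1-z},\qquad\alpha=\frac{\sqrt e-1}{2\sqrt e-1},\qquad\Delta=\psi(2\alpha)-\psi(\alpha).$$

Then $\psi(2\alpha)=\sqrt e\,\psi(\alpha)$.

*The block.* For each $\theta=2j/k$ in $(\alpha,2\alpha]$, with $j$ integer, take a complete binary tree with four leaves. Give its $l$-th leaf the colors $(l-1)j+1,\dots,lj$ modulo $k$. The fraction $\gamma_v$ of colors present in the subtree of a node $v$ is $\theta/2$ for a leaf, $\theta$ for its parent, and $\min(1,2\theta)$ for the root.

Traverse this forest depth first, and put $q_v=k^i$ if $v$ is the $i$-th node entered. Record the following events:

- on entering $v$, a free order of capacity $q_v$;
- next, if $v$ is a leaf of tree $\theta$, a paid order with setup cost $\psi(\theta)-\psi(\theta-2/k)$ and capacity $\sum_u q_u$;
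- on leaving $v$, a demand $q_v$.

If there are $n$ events, the block has $2n+1$ periods. Event $i$ nominally takes effect in period $n+1+i$. If it is an order, it is placed in period $i$. The other periods have capacity zero, with lead times chosen to avoid crossing. The holding cost is $1$ in period $n+1$ and zero elsewhere, and there are no unit production costs.

*Reference plans and tests.* Plan $c$ places the paid orders of the leaves with color $c$. It supplies the demand $q_v$ from such an order in the subtree of $v$ if there is one, and from the free order of $v$ otherwise. We can take

$$\sigma=\int_\alpha^{2\alpha}2\theta\,\psi'(\theta)\,d\theta+O(1/k)=2\Delta-1+O(1/k).$$

In test $v$, all orders up to the free order of $v$ are received in period $n+1$. The weight is $q_v$ and the rate is $1-\gamma_v+1/(k-1)$. This rate is valid: these orders supply $q_v$ in a fraction $1-\gamma_v$ of the reference plans, and otherwise supply only nodes entered before $v$, whose demands total at most $q_v/(k-1)$.

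*Strength.* Suppose that a copy places no paid order in the subtree of $v$. The free orders of the proper descendants of $v$ can supply no more than the total demand of these descendants. Nominal feasibility then requires a stock of at least $q_v$ just after the free order of $v$. The copy therefore fails test $v$.

Put $\mu_0=\Delta+\psi(2\alpha)=3.201\ldots$, and note that $4\Delta=3.615\ldots>\mu_0$. If $\lambda\le1$ and $k$ is large, all tests must be passed, at an ordering cost of $4\Delta-O(1/k)$. If $\lambda\ge4$, there is nothing to prove.

In the remaining case, write $\lambda=\psi(z)$ with $0<z<3/4$. A paid order is needed in the subtree of each node with $\gamma_v>z+1/(k-1)$. Let

$$P(y)=\psi(2\alpha)-\psi\big(\min(2\alpha,\max(\alpha,y))\big).$$

Up to $O(1/k)$, this is the cost of one paid order in every tree with $\theta>y$. A tree needs four paid orders if its leaves are tested, two if their parents are tested, and one if its root is tested. As $P$ is Lipschitz, the ordering cost plus $\lambda$ is at least

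$$2P(2z)+P(z)+P(z/2)+\psi(z)-O(1/k).$$

Apart from the error term, this expression exceeds $4\Delta$ for $z\le\alpha/2$, decreases on $[\alpha/2,\alpha]$, equals $\mu_0$ on $[\alpha,2\alpha]$, and increases afterwards. The strength is thus $\mu_0-O(1/k)$. Lemma 4 gives the limiting ratio $\mu_0/(2\Delta)=(2\sqrt e-1)/(2\sqrt e-2)$. ∎

## 5. RULS with crossing orders or lost sales

With lost sales, following Aksen et al. (2003), any part of the demand of a period may be abandoned at a period-dependent unit cost. We let this decision depend on the scenario. Lemma 4 and its proof are unchanged if these decisions are included in the plan and their cost is counted as inventory cost.

**Theorem 6.** *RULS is NP-hard to approximate within any constant in each of the following cases:*

1. *Orders may cross, and each lead time is restricted to at most two consecutive values in $\{0,1,2,3\}$.*
2. *Orders do not cross, and sales may be lost at time-varying unit costs.*

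**Proof.** Let $k=m^2$. In each case we construct a block with $\sigma=1$ and all rates equal to $1/m$, in which passing all tests requires an ordering cost of at least $m/2$. Such a block has strength $m/2$. Lemma 4 then gives hardness below $m/4$, and $m$ is arbitrary. All unspecified costs and demands are zero.

*Case 1.* The block consists of an initial period, $2k$ triples of periods, and a final period. The initial period has unit holding cost. The final period has demand $1$ and setup cost $m$. Both have lead time zero.

The third period of each triple has demand $1$, holding cost $1$ and setup cost $1$. Each order of the triple is received either *on time*, in this third period, or one period later. Nominally, only the first order of each triple is on time. Put $\tau=1/(4k+2)$. The tests are:

- the nominal vector, with weight $\tau$;
- the vector in which only the second order of each triple is on time, with weight $\tau$;
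- for each $i=1,\dots,k$, the nominal vector with the third order of triple $2i$ also on time, with weight $1/m$.

Denote the three orders of triple $j$ by $A_j,B_j,O_j$. Let $y_0$ be the stock at the end of the initial period, and put $y_j=y_{j-1}+A_j+B_j+O_j-1$.

Reference plan $c$ has $y_0=0$ and $A_j=B_j=1-y_{j-1}$. It has $O_{2c}=1$ and every other $O_j=0$. Then all $y_j$ lie in $\{0,1\}$, and $y_{2k}=1$ serves the final demand. Its only inventory cost is $1$, under test $c$, so the rates are valid.

For a copy passing the first two tests, $y_0<\tau$, and both $y_{j-1}+A_j-1$ and $y_{j-1}+B_j-1$ lie in $[0,\tau)$. Hence

$$1-y_{j-1}+O_j\le y_j<1-y_{j-1}+O_j+2\tau,$$

which gives $y_{2i}<y_{2i-2}+O_{2i}+2\tau$. Unless the final setup of cost $m$ is paid, we have $y_{2k}\ge1$, and so $\sum_iO_{2i}\ge1-(2k+1)\tau=1/2$. Passing test $i$ implies $O_{2i}<1/m$. At least $m/2$ unit setups are therefore paid.

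*Case 2.* The block has $k+1$ initial periods, the first $k$ of which have setup cost $1$. They are followed by four periods $t_1,\dots,t_4$, whose orders are received in $t_4$. Periods $t_1,t_3,t_4$ each have demand $1$. A lost sale costs $1$ in $t_3$ and is free elsewhere. Period $t_2$ has unit holding cost.

Nominally, orders $1,\dots,k$ are received in $t_3$ and order $k+1$ in $t_4$. This vector is also a test, with weight $1/2$. In test $i$, for $1\le i\le k$, the orders before $i$ are received in $t_1$, order $i$ in $t_2$, and orders $i+1,\dots,k+1$ in $t_3$. Its weight is $1/m$. No vector has a crossing.

Reference plan $c$ orders one unit in each of the periods $c$ and $k+1$, and serves demand whenever it has stock. It always serves $t_3$ and finishes with zero stock. Its only inventory cost is $1$, under test $c$.

For any copy, the nominal stock in $t_2$ plus the lost sales in $t_3$ is at least $1-\sum_{i\le k}Z_i$. Passing the nominal test thus implies $\sum_{i\le k}Z_i>1/2$. Passing test $i$ implies $Z_i<1/m$. Again at least $m/2$ unit setups are paid. ∎

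## 6. Conclusion

When orders do not cross, robust lot-sizing has a constant approximation ratio, whatever the number of scenarios and the capacities. For monotone costs, and unless P = NP, the thresholds are exactly $2$ without shortages and $3$ with backlogging. The guarantee comes from recombining plans around the quantiles of their cumulative orders. No constant guarantee survives general crossing or time-varying lost sales.

For linear holding costs, our bounds do not meet. Without crossing, the threshold lies between $e/(e-1)$ and $2$ for RULS, and between $1.77$ and $2$ for RCLS. Determining these two values remains open, as does the existence of an approximation scheme for the budgeted sets of Corollary 1.
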